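\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Reaction lags in MFGC]{Reaction lags in monotone mean field games of controls}
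\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a mean field game of controls, agents respond instantly to the current law of the actions, which therefore solves a fixed point equation. We ask whether this model is the limit of games in which agents respond to an average of the recent past, weighted by a probability density $\kappa$ on a time scale $\eps\to0$. We work with the regular data for which Jackson and M\'esz\'aros solved the master equation, and allow any history with bounded second moments before the initial time. In each dimension $d\ge2$, lagged equilibria converge for all Lasry--Lions monotone data {\it if and only if} $\kappa$ is subharmonic on $(0,\infty)$ for some symmetric L\'evy generator and is not a convex polygon with corners on a lattice. For $\kappa\propto e^{-s^p}$ this means $p\le1$, although the linear stability test allows $p\le2$. For displacement monotone data and $d\ge2$, every kernel with finite mean admits a counterexample. In the counterexamples, states and values converge to limits different from those given by the master equation. Common noise is allowed in the convergence and non-convergence results. Existence of lagged equilibria for general data is proved without it.
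\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection*{The fixed point equation of MFGC}

A {\it mean field game of controls} (MFGC) describes a continuum of agents whose costs depend on the joint law $\mu_t$ of their states and actions. A typical agent steers the process
\begin{equation}\label{dynamics}
dX_t=\alpha_t\,dt+\sqrt2\,dW_t+\sqrt{2\sigma_0}\,dW^0_t,\qquad X_0=\xi\sim m_0,
\end{equation}
where $W^0$ is a common noise. With $m_T$ the terminal law of the states, the agent minimizes
\begin{equation}\label{cost}
J(\alpha;\mu,m_T)=\E\Big[\int_0^TL(X_t,\alpha_t,\mu_t)\,dt+G(X_T,m_T)\Big].
\end{equation}
Set $H(x,p,\mu)=\sup_a\{-a\cdot p-L(x,a,\mu)\}$. An agent with state $x$ and adjoint variable $p$ plays $-D_pH(x,p,\mu_t)$. Hence, if $\nu$ is the law of $(x,p)$ at some time, the law of states and actions at that time solves
\begin{equation}\label{fp}
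\mu=\big((x,p)\mapsto(x,-D_pH(x,p,\mu))\big)_\#\nu .
\end{equation}

Jackson and M\'esz\'aros \cite{JM1,JM2} proved that \eqref{fp} has a unique solution $\Phi(\nu)$ when the data are regular and either displacement monotone (D-monotone) or Lasry--Lions monotone (LL-monotone). In both regimes they obtained a unique classical solution $U$ of the master equation
\begin{equation}\label{ME}\tag{ME}
\begin{cases}
\displaystyle-\partial_tU-\Delta_{\rm id}U-\sigma_0\Delta_{\rm com}U+H(x,D_xU,\mu)\\[2pt]
\displaystyle\qquad+\int_{\R^d} D_pH\big(y,D_xU(t,y,m),\mu\big)\cdot D_mU(t,x,m,y)\,m(dy)=0,\\[6pt]
\mu=\Phi\big(({\rm Id},D_xU(t,\cdot,m))_\#m\big),\qquad U(T,\cdot,\cdot)=G .
\end{cases}
\end{equation}
Here $\Delta_{\rm id}$ and $\Delta_{\rm com}$ are the second order operators generated by $W$ and $W^0$. Their analysis of $\Phi$ rests on one inequality shared by the two regimes, so it does not distinguish between them.

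\subsection*{The game with a reaction lag}

Equation \eqref{fp} says that every agent reacts to actions taken at the same instant. In applications, agents see a price or an index computed from recent activity. To model this, fix a probability density $\kappa$ on $(0,\infty)$ and a time scale $\eps>0$, and replace $\mu_t$ in the running cost by
\begin{equation}\label{lag}
\ov\mu_t=\int_0^\infty\mu_{t-\eps s}\,\kappa(s)\,ds .
\end{equation}
Now $\ov\mu_t$ is determined by the past, and there is no equation to solve at time $t$. Our question is the following.
\begin{center}
{\it For which kernels $\kappa$ does \eqref{ME} describe the limit of the lagged games as $\eps\to0$?}
\end{center}

This is a singular limit. On the time scale $\eps$, states and adjoint variables are frozen, while the actions follow a best response dynamics with memory. The measure $\Phi(\nu)$ is the only rest point of this dynamics, but it need not attract the other solutions. The usual monotonicity arguments do not apply directly, because \eqref{lag} couples different times.

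Quadratic costs suggest an answer. Let $L=\frac12|a|^2+a\cdot M\int a'\,d\mu$ with $M+M^\top\ge0$, and let $\hat\kappa(\omega)=\int e^{-i\omega s}\kappa(s)\,ds$. An oscillation $ve^{i\omega t/\eps}$ of the mean action sustains itself if $v+\hat\kappa(\omega)Mv=0$. This is impossible when
\begin{equation}\label{linear}
\operatorname{Re}\hat\kappa(\omega)>0\qquad\text{for all }\omega\in\R .
\end{equation}
We will see that \eqref{linear} is not sufficient for nonlinear games in either regime, and that the correct answers in the two regimes are different.

\subsection*{Related literature}

\textit{Mean field games of controls.} For the origins of the model and the role of \eqref{fp} we refer to \cite{GPV,CL,BLL,Kob}. The master equation was studied under assumptions on $\Phi$ in \cite{MZ,LLMS}, and under assumptions on the data alone in \cite{JM2}. Differentiability properties of $\Phi$ were then obtained in \cite{LLLM}. These results concern the instantaneous model. Interactions with memory are familiar from transient price impact, see for instance the linear-quadratic game in \cite{NV}, and we claim no novelty for \eqref{lag} itself. In optimal execution, convex kernels are known to behave better than general positive definite ones \cite{ASS}.

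\smallskip\noindent
\textit{Best response dynamics.} That a delay can destabilize a market equilibrium is the classical cobweb theorem \cite{Eze}. For $\kappa(s)=e^{-s}$, the fast dynamics is the continuous time best response dynamics, which is fictitious play up to a time change. Hofbauer and Sandholm \cite{HS} proved its global convergence in stable population games, the finite action counterpart of LL-monotone games. See also \cite{FS}, and \cite{CH,PPL} for fictitious play in mean field games. These are the closest positive results we know. They correspond to the exponential kernel and do not involve a singular limit in a forward-backward system.

\smallskip\noindent
\textit{Absolute stability.} Our sufficient condition is a multiplier condition in the spirit of Zames and Falb \cite{ZF}, who treat a linear filter in feedback with one monotone nonlinearity. The idea of turning the absence of a multiplier into a periodic orbit, by duality and interpolation, also comes from that field; see \cite{SC,KS} for discrete time systems. Our loop contains two nonlinear maps, the best response and the monotone coupling, and the orbit has to be realized by a smooth game with two-dimensional actions. We know of no earlier characterization of the kernels for this loop.

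\subsection*{Main results and the ideas of the proofs}

Extend $\kappa$ by zero to $(-\infty,0]$. We call it {\it admissible} if $A\kappa\ge0$ on $(0,\infty)$ for the generator $A\neq0$ of some symmetric L\'evy process, and $\kappa$ is not a convex piecewise affine function with all its corners on a lattice. The precise statements of our results are in Section \ref{sec:main}.

\begin{theorem}[Informal summary]
Consider data with the regularity of \cite{JM2}, and arbitrary histories with bounded second moments.
\begin{enumerate}
\item If $\kappa$ is admissible and the data are LL-monotone, then every family of lagged equilibria converges to the MFGC equilibrium, and the values converge to $U$.
\item If $\kappa$ is not admissible and $d\ge2$, this fails for some LL-monotone data and some history.
\item If $\kappa$ has finite mean and $d\ge2$, it fails for some D-monotone data and some history.
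\end{enumerate}
\end{theorem}

Exponential kernels and power laws $c(1+s)^{-p}$ are admissible. The moving average, the triangular kernel and the half-Gaussian are not, although the last one satisfies \eqref{linear}. We also prove (1) for open-loop equilibria of $N$-player games, with no relation between $N$ and $\eps$, and for all nonincreasing kernels when $L$ derives from a convex potential. The proofs have four steps.

\medskip\noindent
\textit{Step 1 - reduction to a function of one variable.} Let $\rho(s)$ be the average loss, in the limit $\eps\to0$, of an agent who repeats the action taken $\eps s$ units of time earlier. We call $\rho$ the {\it regret function}. Optimality gives $\rho\ge0=\rho(0)$, and $\rho$ vanishes identically exactly when the actions do not oscillate on the scale $\eps$. Applying LL-monotonicity to $\ov\mu_t$ and $\ov\mu_{t-\eps h}$ and averaging in $t$, we find
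\begin{equation}\label{regret}\tag{R}
\int_0^\infty\big(\rho(s+h)+\rho(s-h)-2\rho(s)\big)\kappa(s)\,ds\le0\qquad\text{for all }h>0 .
\end{equation}
The data of the game do not appear in this inequality.

\medskip\noindent
\textit{Step 2 - an alternative for \eqref{regret}.} A positive combination of second differences is a symmetric L\'evy generator $A$. If $A\kappa\ge0$ away from the origin, then \eqref{regret} forces $\rho$ to vanish on the support of $A\kappa$. This yields $\rho\equiv0$ unless that support lies on a lattice. If there is no such $A$, the Hahn--Banach theorem gives a periodic $\rho$ which satisfies \eqref{regret} strictly.

\medskip\noindent
\textit{Step 3 - from a regret function to a game.} We approximate this $\rho$ by the restriction to a circle of a convex function on the plane. The rotations of this function are the costs faced by a population whose action turns around the circle. The strict form of \eqref{regret} says that these costs depend monotonically on the lagged law. This allows us to extend them to a smooth LL-monotone Lagrangian.

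\medskip\noindent
\textit{Step 4 - the D-monotone case.} Here we take a game of almost perfect imitation, and add a small force which pushes an agent outwards when that agent is ahead of a slowly rotating crowd. The force is centered to have mean zero. At frequency $\omega$ it sustains the rotation against a contraction of order $\omega$, while it lowers the monotonicity constant only by $O(\omega^2)$.

\subsection*{Organization of the paper}
Section \ref{sec:2} contains the assumptions and statements. Inequality \eqref{regret} is studied in Section \ref{sec:3}, and convergence is proved in Section \ref{sec:4}. Sections \ref{sec:5} and \ref{sec:6} contain the LL-monotone and D-monotone counterexamples. Appendix \ref{app:A} proves existence of lagged equilibria when $\sigma_0=0$, and Appendix \ref{app:B} proves two extension lemmas.

\section{Notation, assumptions and main results}\label{sec:2}

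\subsection{Notation}
We write $\cP_2$ for the probability measures with finite second moment, $M_p$ for the $p$-th moment, $\bd_p$ for the $p$-Wasserstein distance, and $D_\mu$, $D_m$ for intrinsic derivatives. Throughout, $\kappa\in L^1(\R)$ is a probability density vanishing on $(-\infty,0]$. For $f:\R\to\R$ and $h>0$ we set
\[
\Delta_hf(s)=f(s+h)+f(s-h)-2f(s),\qquad A_hf=\frac{\Delta_hf}{1\wedge h^2},\qquad A_0f=f'' .
\]
A {\it symmetric L\'evy generator} is an operator $A=\int_{[0,\infty)}A_h\,\lambda(dh)$, where $\lambda$ is a finite, positive, nonzero measure. The distribution $A\kappa$ is defined by $f\mapsto\int(Af)\kappa\,ds$.

\begin{definition}
The kernel $\kappa$ is {\it subharmonic} if $A\kappa\ge0$ on $(0,\infty)$ for some symmetric L\'evy generator $A$. It is a {\it lattice polygon} if it is convex on $(0,\infty)$ and, for some $P>0$, affine on each interval $(nP,(n+1)P)$. It is {\it admissible} if it is subharmonic and is not a lattice polygon.
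\end{definition}

Fix $T>0$, $\sigma_0\ge0$ and $m_0\in\cP_2(\R^d)$. A {\it history} is a measurable curve $(\mu^-_s)_{s<0}$ in $\cP_2(\R^d\times\R^d)$ with bounded second moments. We work on a filtered probability space satisfying the usual conditions. It carries independent Brownian motions $W,W^0$, an $\cF_0$-measurable $\xi\sim m_0$, and a $\sigma$-field $\cG\supset\sigma(W^0)$ independent of $(\xi,W)$. The space may depend on $\eps$, and the choice $\cG=\sigma(W^0)$ corresponds to strong equilibria. Controls are progressively measurable and square integrable.

\begin{definition}
Let $\alpha$ be a control with state $X$. Set $\mu_t=\cL(X_t,\alpha_t\,|\,\cG)$ for $t\in[0,T]$, $\mu_t=\mu^-_{t/\eps}$ for $t<0$, and $m_T=\cL(X_T\,|\,\cG)$. Define $\ov\mu$ by \eqref{lag}. We call $\alpha$ an {\it $\eps$-equilibrium} if $\mu$ has a progressively measurable version and $\alpha$ minimizes $J(\cdot\,;\ov\mu,m_T)$. Its {\it value} $U^\eps(x)$ is the infimum of $J(\cdot\,;\ov\mu,m_T)$ when $\xi$ is replaced by $x\in\R^d$.
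\end{definition}

Thus $\eps$ always denotes the lag, and an $\eps$-equilibrium is an exact equilibrium of the lagged game.

\subsection{Regularity and monotonicity assumptions}
The first assumption combines Assumptions 2.1 and 2.2 of \cite{JM2}.

\begin{assumption}[Regularity]\label{a:reg}
The functions $L$, $H$, $G$ are $C^5$, with bounded derivatives of orders two to five. The derivatives $D_\mu L$, $D_mG$, $D_xG$ are bounded, and $G$ is bounded below. The flat derivatives of $D_xL$, $D_aL$, $D_xG$ are Lipschitz, with respect to $\bd_1$ in the measure. For some $C>0$ we have $D_{aa}L\ge C^{-1}I$, $|D_xH|\le C(1+|p|)$ and
\[
C^{-1}|a|^2-C\le L(x,a,\mu)\le C\big(1+|x|^2+|a|^2+M_2^{1/2}(\mu)\big).
\]
\end{assumption}

\begin{assumption}[Lasry--Lions monotonicity]\label{a:LL}
For all $\mu,\mu'$ and $m,m'$,
\[
\int\big(L(\cdot,\cdot,\mu)-L(\cdot,\cdot,\mu')\big)\,d(\mu-\mu')\ge0,\qquad\int\big(G(\cdot,m)-G(\cdot,m')\big)\,d(m-m')\ge0 .
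\]
\end{assumption}

\begin{assumption}[Displacement monotonicity]\label{a:D}
There is $c>0$ such that, for all square integrable $\Xi=(X,\alpha)$ and $\Xi'=(X',\alpha')$,
\begin{align*}
\E\big[\big(D_{x,a}L(\Xi,\cL(\Xi))-D_{x,a}L(\Xi',\cL(\Xi'))\big)\cdot(\Xi-\Xi')\big]&\ge c\,\E|\alpha-\alpha'|^2,\\
\E\big[\big(D_xG(X,\cL(X))-D_xG(X',\cL(X'))\big)\cdot(X-X')\big]&\ge0 .
\end{align*}
\end{assumption}

We use the following facts from \cite[Theorems 2.9 and 2.10, Proposition 3.1]{JM2}. Under Assumption \ref{a:reg} and either monotonicity assumption, $\Phi$ is well defined and Lipschitz, and \eqref{ME} has a unique classical solution $U$, whose second derivatives in $(x,m)$ are bounded. The equilibrium of the instantaneous game is $\alpha^*_t=b^*_t(X^*_t)$, where
\[
b^*_t(x)=-D_pH\big(x,D_xU(t,x,m^*_t),\mu^*_t\big),\qquad \mu^*_t=\cL(X^*_t,\alpha^*_t\,|\,W^0),
\]
and $m^*_t$ is the first marginal of $\mu^*_t$. Since $X^*$ is a function of $(\xi,W,W^0)$, conditioning on $\cG$ gives the same laws.

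\subsection{Main results}\label{sec:main}

\begin{theorem}[Convergence under Lasry--Lions monotonicity]\label{t:conv}
Let Assumptions \ref{a:reg} and \ref{a:LL} hold, and fix a history. Suppose that either
\begin{enumerate}
\item $\kappa$ is admissible, or
\item $\kappa$ is nonincreasing on $(0,\infty)$, and there is a function $\Psi:\cP_2(\R^d\times\R^d)\to\R$ such that
\begin{equation}\label{potential}
\Psi(\mu')-\Psi(\mu)\ge\int L(\cdot,\cdot,\mu)\,d(\mu'-\mu)\qquad\text{for all }\mu,\mu' .
\end{equation}
\end{enumerate}
Then, along any sequence of $\eps$-equilibria $\alpha^\eps$ with $\eps\to0$,
\[
\E\int_0^T|\alpha^\eps_t-\alpha^*_t|^2dt\to0,\qquad\sup_{x\in\R^d}|U^\eps(x)-U(0,x,m_0)|\to0 .
\]
\end{theorem}

\begin{theorem}[Admissibility is necessary]\label{t:sharp}
Let $d\ge2$, and suppose that $\kappa$ is not admissible. Then there are a Lagrangian $L$ such that $(L,G)=(L,0)$ satisfies Assumptions \ref{a:reg} and \ref{a:LL}, a periodic history, a vector $a_0\ne0$ and a number $c_0\ne0$ with the following property. For all $T,\sigma_0,m_0$ and $\eps$ there is a unique $\eps$-equilibrium, and as $\eps\to0$,
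\begin{equation}\label{fail}
X^\eps_t-X^*_t\to-t\,a_0\quad\text{uniformly},\qquad U^\eps(x)-U(0,x,m_0)\to c_0T .
\end{equation}
\end{theorem}

\begin{theorem}[Failure under displacement monotonicity]\label{t:D}
Let $d\ge2$, and let $\kappa$ be any kernel with $\int s\kappa(s)\,ds<\infty$. Then the conclusion of Theorem \ref{t:sharp} holds with Assumption \ref{a:D} in place of Assumption \ref{a:LL}.
\end{theorem}

In the lagged $N$-player game, player $i$ has the dynamics \eqref{dynamics}, driven by $W^0$ and an independent copy $(\xi^i,W^i)$ of $(\xi,W)$. The cost is $J(\alpha^i;\ov\mu^i,m^i_T)$. Here $\mu^i_t$ is the empirical measure of the states and actions of the other players, continued to $t<0$ by the history, and $m_T^i$ is the empirical measure of their terminal states. Let $\alpha^{*,i}$ be the copy of $\alpha^*$ driven by $(\xi^i,W^i,W^0)$.

\begin{theorem}[Joint limit]\label{t:N}
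Under the hypotheses of Theorem \ref{t:conv}, any sequence of open-loop Nash equilibria of the lagged $N$-player games with $N\to\infty$ and $\eps\to0$ satisfies
\[
\frac1N\sum_{i=1}^N\E\int_0^T|\alpha^i_t-\alpha^{*,i}_t|^2dt\to0 .
\]
\end{theorem}

The next proposition decides admissibility for the usual kernels.

\begin{proposition}\label{p:examples}
\begin{enumerate}
\item A kernel which is convex on $(0,\infty)$ is subharmonic.
\item A subharmonic kernel satisfies $\operatorname{Re}\hat\kappa\ge0$.
\item A kernel which is nonincreasing on $(0,\infty)$, and is $C^2$ with $\kappa''<0$ on some interval $(0,r)$, is not subharmonic.
\item There are admissible kernels which are not monotone on $(0,\infty)$.
\end{enumerate}
\end{proposition}

In particular, $\kappa\propto e^{-s^p}$ is admissible if and only if $p\le1$. It satisfies \eqref{linear} for all $0<p\le2$, because symmetric stable densities are positive.

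\begin{remark}
We prove that $\eps$-equilibria exist for general data when $\sigma_0=0$ (Proposition \ref{p:exist}). For $\sigma_0>0$ and for $N$ players, Theorems \ref{t:conv} and \ref{t:N} apply to whichever equilibria exist. We obtain no rate of convergence. We do not know whether admissibility remains necessary when $d=1$, or when only constant histories are allowed.
\end{remark}

\section{Analysis of the regret inequality}\label{sec:3}

This section concerns the kernel alone. Its purpose is to prove the following two statements.

\begin{proposition}\label{p:liouville}
Let $\kappa$ be admissible. Let $\rho\in W^{2,\infty}(\R)$ be nonnegative and satisfy \eqref{regret}, and suppose that $\{\rho=0\}$ is a subgroup of $\R$. Then $\rho\equiv0$.
\end{proposition}

\begin{proposition}\label{p:periodic}
Suppose that $\kappa$ is not subharmonic. Then there are $\omega>0$, $\eta\in(0,1)$ and a smooth $2\pi/\omega$-periodic function $\rho$ such that $\rho(0)=0$ and, for all $s$ and $h$,
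\begin{equation}\label{strict}
\rho(s)\ge\eta(1-\cos\omega s),\qquad\int(\Delta_h\rho)\,\kappa\le-\eta(1-\cos\omega h).
\end{equation}
\end{proposition}

Suppose that $A\kappa\ge0$ on $(0,\infty)$. On $(-\infty,0)$, where $\kappa$ vanishes, $A\kappa$ is the nonnegative function
\begin{equation}\label{negative}
s\mapsto\int_{(0,\infty)}\frac{\kappa(s+h)}{1\wedge h^2}\,\lambda(dh).
\end{equation}
So the restriction of $A\kappa$ to $\R\setminus\{0\}$ is a positive Radon measure, which we denote by $\Pi$.

\begin{lemma}\label{l:levy}
In this situation the following hold.
\begin{enumerate}
\item If $\rho\in W^{2,\infty}(\R)$ and $\rho\ge0=\rho(0)$, then $\int(A\rho)\kappa=\int\rho\,d\Pi$.
\item We have $\operatorname{Re}\hat\kappa\ge0$.
\item If $\Pi$ is carried by $P\Z$ for some $P>0$, then $\kappa$ is a lattice polygon.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $f_n\to f$ locally uniformly, with $f_n$ bounded in $W^{2,\infty}$. Then $\int(A_hf_n)\kappa\to\int(A_hf)\kappa$ for each $h\ge0$, with a bound independent of $h$ and $n$. For $h=0$ this uses $\kappa\in L^1$ and the weak-$*$ convergence of $f_n''$. Hence $\int(Af_n)\kappa\to\int(Af)\kappa$.

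The identity holds by definition for smooth functions with compact support in $\R\setminus\{0\}$. By mollification it holds for all such functions in $W^{2,\infty}$. Take cutoffs $\zeta_n$ increasing to $1$ on $\R\setminus\{0\}$, which vary on the scale $1/n$ near the origin and on the scale $n$ near infinity. Since $\rho(0)=\rho'(0)=0$, the functions $\zeta_n\rho$ are bounded in $W^{2,\infty}$. We pass to the limit, using monotone convergence on the right-hand side.

(2) Taking $\rho(s)=1-\cos\omega s$ gives $\psi(\omega)\operatorname{Re}\hat\kappa(\omega)\ge0$, where
\[
\psi(\omega)=\lambda(\{0\})\,\omega^2+\int_{(0,\infty)}\frac{2(1-\cos\omega h)}{1\wedge h^2}\,\lambda(dh).
\]
The function $\psi$ is positive outside a discrete set, and $\hat\kappa$ is continuous.

(3) For $r>0$, the number $\int(r-|s|)_+\kappa(s)\,ds$ is the integral of $\operatorname{Re}\hat\kappa$ against a Fej\'er kernel. By (2) and $\hat\kappa(0)=1$, it is positive. Thus $\int_0^r\kappa>0$ for every $r>0$. If $\Pi$ is carried by $P\Z$, then \eqref{negative} vanishes almost everywhere on $(-\infty,0)$. Integrating it there, we find $\lambda((0,\infty))=0$. So $A$ is a multiple of $A_0$, and on $(0,\infty)$ the distribution $\kappa''$ is a positive measure carried by $P\Z$.
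\end{proof}

\begin{proof}[Proof of Proposition \ref{p:liouville}]
By \eqref{regret}, $\int(A_h\rho)\kappa\le0$ for $h>0$. Letting $h\to0$, the same holds for $h=0$. Lemma \ref{l:levy}(1) gives $\int\rho\,d\Pi\le0$, so $\Pi$ is carried by the closed subgroup $\{\rho=0\}$. A proper closed subgroup of $\R$ is contained in some $P\Z$, which Lemma \ref{l:levy}(3) excludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:periodic}]
Let $\mathcal C$ be the cone of nonnegative functions in $C_c^\infty((0,\infty))$. For $f\in\mathcal C$, the function $\Gamma f(h)=\int(A_hf)\kappa$ is continuous on $[0,\infty]$, with $\Gamma f(\infty)=-2\int f\kappa$.

Suppose that the convex cone $\Gamma\mathcal C$ contains no strictly negative function. By the Hahn--Banach theorem in $C([0,\infty])$, there is a positive measure $\lambda\neq0$ on $[0,\infty]$ with $\int\Gamma f\,d\lambda\ge0$ for all $f\in\mathcal C$. We have $\Gamma f(\infty)\le0$, with strict inequality for some $f$. So the restriction of $\lambda$ to $[0,\infty)$ is nonzero and has the same property. This says that $\kappa$ is subharmonic, a contradiction.

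We can therefore fix $f\in\mathcal C$, supported in some $(0,S)$, with $\Gamma f\le-c<0$. For $P>2S$ let $f_P=\sum_{n\in\Z}f(\cdot+nP)$. The function $f_P-f$ is bounded in $C^2$ uniformly in $P$, and vanishes on $[-P/2,P)$. Hence, for $0\le h\le P/2$,
\[
\Big|\int A_h(f_P-f)\,\kappa\Big|\le C\int_{P/2}^\infty\kappa .
\]
Take $P\ge\pi$ so large that this is at most $c/2$, and set $\omega=2\pi/P$. For $0\le h\le P/2$ we get
\[
\int(\Delta_hf_P)\kappa\le-\frac c2(1\wedge h^2)\le-\frac c4(1-\cos\omega h).
\]
The two outer expressions are even and $P$-periodic in $h$, so the inequality between them holds for all $h$. Since $\Delta_h(1-\cos\omega\,\cdot)\le2(1-\cos\omega h)$, the function $\rho=f_P+\eta(1-\cos\omega\,\cdot)$ satisfies \eqref{strict} for small $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:examples}]
For (1) take $A=A_0$. Part (2) is Lemma \ref{l:levy}(2).

For (3), let $s\in(0,r/2)$. If $0\le h<s$, then $A_h\kappa(s)<0$ by strict concavity. If $h>s$, then $\Delta_h\kappa(s)\le-\kappa(s)<0$. So any nonzero $f\in\mathcal C$ supported in $(0,r/2)$ has $\int(A_hf)\kappa<0$ for every $h\ge0$.

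For (4), take a nonzero $g\in\mathcal C$ supported in $(2,3)$, and let $\kappa=c\big((1-s)_+^2+\eta g\big)$ for $s>0$. Let $A=A_0+A_2$. On $(0,1)$ we have $A\kappa\ge2c-2\kappa\ge0$. On $(2,3)$ we have $A\kappa\ge c\big((3-s)^2+\eta(g''-2g)\big)\ge0$ for small $\eta>0$. On the rest of $(0,\infty)$, $\kappa$ vanishes and $\kappa''$ has no mass, so $A\kappa\ge0$ there too. This kernel is not convex, so it is admissible.
\end{proof}

\section{Convergence under Lasry--Lions monotonicity}\label{sec:4}

In this section Assumptions \ref{a:reg} and \ref{a:LL} hold, and $\alpha$ is an $\eps$-equilibrium. Constants do not depend on $\eps$ or on the equilibrium. We write $\Xi=(X,\alpha)$ and
\[
\av{Z}=\E\int_0^TZ_t\,dt,\qquad\|Z\|=\av{|Z|^2}^{1/2}.
\]
It is convenient to shift time cyclically. For a process $Z$ on $[0,T)$ and $s\in\R$, let $Z^s_t=Z_{(t-\eps s)\bmod T}$, so that $\av{Z^s}=\av Z$. The cyclic version of \eqref{lag} is
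\[
\wt\mu=\int\mu^s\,\kappa(s)\,ds .
\]
The symbol $o(1)$ denotes a quantity tending to zero with $\eps$, locally uniformly in the shift parameters.

\subsection{Uniform in $\eps$ estimates}
Differentiating the cost at its minimizer gives, for almost every $t$,
\begin{equation}\label{foc}
D_aL(\Xi_t,\ov\mu_t)=-Y_t,\qquad Y_t=\E\Big[D_xG(X_T,m_T)+\int_t^TD_xL(\Xi_r,\ov\mu_r)\,dr\,\Big|\,\cF_t\Big].
\end{equation}
In particular $\alpha=-D_pH(X,Y,\ov\mu)$.

\begin{lemma}\label{l:slow}
We have $|Y_t|\le C$ and $\E|\Xi_t|^2\le C$ for almost every $t$. Moreover,
\begin{equation}\label{slow}
\|X^s-X\|+\|Y^s-Y\|+\|\bd_1(\ov\mu,\wt\mu)\|=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Since $|D_xL(\Xi,\ov\mu)|=|D_xH(X,Y,\ov\mu)|\le C(1+|Y|)$, Gronwall's lemma bounds $Y$. For bounded $p$ we have $|H(x,p,\mu)|\le C(1+|x|+M_1(\mu))$. The identity $L(\Xi,\ov\mu)+\alpha\cdot Y=-H(X,Y,\ov\mu)$ and the coercivity of $L$ then give
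\begin{equation}\label{sublinear}
|\alpha_t|^2\le C\big(1+|X_t|+M_1(\ov\mu_t)\big).
\end{equation}
Let $f(t)=\E|\Xi_t|\,1_{[0,T]}(t)$ and $\kappa_\eps=\eps^{-1}\kappa(\cdot/\eps)$, so that $\E M_1(\ov\mu_t)\le C+\kappa_\eps*f(t)$. Integrating \eqref{sublinear} gives $\|\alpha\|^2\le C(1+\|\alpha\|)$. So $\|\alpha\|$ and $\sup_t\E|X_t|^2$ are bounded, and
\[
f(t)^2\le\E|\Xi_t|^2\le C\big(1+\kappa_\eps*f(t)\big).
\]
By Young's inequality, $\|f\|_{L^{2p}}^2\le C(1+\|f\|_{L^p})$ for the normalized Lebesgue measure on $[0,T]$, with $C$ independent of $p\ge1$. Iterating along $p=2^n$ bounds $f$ in $L^\infty$, and hence bounds $\E|\Xi_t|^2$.

Each of $X$ and $Y$ is the sum of an absolutely continuous process with derivative bounded in $\|\cdot\|$ and a martingale bounded in $L^2$. This gives $\|X^s-X\|^2+\|Y^s-Y\|^2\le C\eps|s|$, including the interval of length $\eps|s|$ on which the shift wraps around. Finally, $\ov\mu_t$ and $\wt\mu_t$ differ only through lags $s>t/\eps$, so $\E[\bd_1^2(\ov\mu_t,\wt\mu_t)]^{1/2}\le C\int_{t/\eps}^\infty\kappa$.
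\end{proof}

\subsection{Estimates on the regret function}
Define
\[
\rho_\eps(s)=\av{L(\Xi^s,\wt\mu)-L(\Xi,\wt\mu)},\qquad\gamma_\eps(s)=\|\Xi^s-\Xi\| .
\]
Both functions are bounded uniformly in $\eps$, and $\gamma_\eps$ is even and subadditive. Since $\wt\mu$ is $\cG$-measurable, conditioning on $\cG$ and shifting time give, for $h,h'\in\R$,
\begin{equation}\label{pairing}
\av{\int L(\cdot,\cdot,\wt\mu^{h'})\,d\wt\mu^h}=\av{L(\Xi,\wt\mu)}+\int\rho_\eps(s+h-h')\,\kappa(s)\,ds .
\end{equation}
We also have $\|\bd_1(\mu^h,\mu)\|\le\gamma_\eps(h)$, and hence $\|\bd_1(\wt\mu^h,\wt\mu)\|\le\gamma_\eps(h)$.

\begin{lemma}\label{l:regret}
The function $\rho_\eps$ satisfies \eqref{regret}, and
\begin{gather}
c\gamma_\eps(s)^2-o(1)\le\rho_\eps(s)\le C\gamma_\eps(s)^2+o(1),\label{e1}\\
|\rho_\eps(s+h)-\rho_\eps(s)|\le C\gamma_\eps(h),\qquad|\Delta_h\rho_\eps(s)|\le C\gamma_\eps(h)^2,\label{e2}\\
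\gamma_\eps(h)\le C_0\|\bd_1(\wt\mu^h,\wt\mu)\|+o(1),\label{e3}\\
\gamma_\eps(h)\le C|h|+o(1).\label{e4}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{regret}, apply Assumption \ref{a:LL} to $\wt\mu$ and $\wt\mu^h$, take $\av\cdot$, and use \eqref{pairing} on each of the four terms.

For \eqref{e1}, recall that $D_\mu L$ is bounded and $D_xL$ has linear growth. By Lemma \ref{l:slow},
\[
\rho_\eps(s)=\av{L(X,\alpha^s,\ov\mu)-L(X,\alpha,\ov\mu)}+o(1).
\]
Expand in the action. By \eqref{foc}, the first order term is
\[
-\av{Y\cdot(\alpha^s-\alpha)}=-\av{(Y^{-s}-Y)\cdot\alpha}=o(1).
\]
The remainder lies between two positive multiples of $\|\alpha^s-\alpha\|^2=\gamma_\eps(s)^2-o(1)$.

The first bound in \eqref{e2} follows from the linear growth of $D_{x,a}L$. For the second, shift invariance gives
\[
\Delta_h\rho_\eps(s)=\av{L(\Xi^{s+h},\wt\mu)-L(\Xi^s,\wt\mu)-L(\Xi^{s+h},\wt\mu^h)+L(\Xi^s,\wt\mu^h)} .
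\]
As $D_\mu D_{x,a}L$ is bounded, this is at most $C\gamma_\eps(h)\|\bd_1(\wt\mu^h,\wt\mu)\|$ in absolute value.

Estimate \eqref{e3} follows from $\alpha=-D_pH(X,Y,\ov\mu)$, the Lipschitz continuity of $D_pH$, and \eqref{slow}.

For \eqref{e4}, write $\kappa=\kappa_1+\kappa_2$ with $\kappa_1\in C_c^\infty(\R)$ and $C_0\|\kappa_2\|_{L^1}\le1/2$. Then
\[
\wt\mu^h-\wt\mu=\int\big(\kappa_1(s-h)-\kappa_1(s)\big)\mu^s\,ds+\int\kappa_2(s)\big(\mu^{s+h}-\mu^s\big)\,ds .
\]
Testing against $1$-Lipschitz functions vanishing at the origin, we get
\[
\|\bd_1(\wt\mu^h,\wt\mu)\|\le C|h|\,\|\kappa_1'\|_{L^1}+\|\kappa_2\|_{L^1}\gamma_\eps(h).
\]
Insert this in \eqref{e3} and absorb the last term.
\end{proof}

\begin{proposition}\label{p:nolag}
In either case of Theorem \ref{t:conv}, $\|\bd_1(\ov\mu,\mu)\|\to0$ as $\eps\to0$.
\end{proposition}

\begin{proof}
We have $\|\bd_1(\ov\mu,\mu)\|\le\int\gamma_\eps\kappa+o(1)$, so it is enough to show that $\gamma_\eps\to0$ pointwise. By \eqref{e2}, \eqref{e4} and subadditivity, the pairs $(\rho_\eps,\gamma_\eps)$ are asymptotically equicontinuous. So every sequence has a subsequence which converges locally uniformly. Let $(\rho,\gamma)$ be such a limit.

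The function $\rho$ is bounded and continuous, satisfies \eqref{regret}, and has $|\Delta_h\rho|\le Ch^2$. Thus $\rho\in W^{2,\infty}(\R)$. Moreover $c\gamma^2\le\rho\le C\gamma^2$. Since $\gamma$ is even and subadditive, $\{\rho=0\}=\{\gamma=0\}$ is a subgroup of $\R$. In case (1), Proposition \ref{p:liouville} gives $\gamma\equiv0$.

In case (2), note that \eqref{potential} makes $\Psi$ continuous, with $|\Psi|\le C(1+M_2)$. Since $\av{\Psi(\wt\mu^h)}=\av{\Psi(\wt\mu)}$, \eqref{potential} and \eqref{pairing} give, in the limit,
\[
\int\big(\rho(s+h)-\rho(s)\big)\kappa(s)\,ds\le0\qquad\text{for all }h\in\R .
\]
Hence $\int\rho'\kappa=0$. Write $\kappa(s)=n((s,\infty))$ for almost every $s>0$, where $n$ is a positive measure with $\int r\,n(dr)=1$. By Fubini's theorem $\int\rho\,dn=0$, so $\gamma=0$ holds $n$-almost everywhere. For $r,h>0$,
\[
\int_0^r(\mu^{s+h}-\mu^s)\,ds=\int_0^h(\mu^{s+r}-\mu^s)\,ds .
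\]
Integrating against $n(dr)$, and bounding the integrand by either side of this identity, we get
\[
\|\bd_1(\wt\mu^h,\wt\mu)\|\le\int\min\big\{r\gamma_\eps(h),\,h\gamma_\eps(r)\big\}\,n(dr).
\]
This tends to zero along the subsequence, by dominated convergence. Then \eqref{e3} gives $\gamma\equiv0$.
\end{proof}

\subsection{Completing the proofs of Theorems \ref{t:conv} and \ref{t:N}}
It remains to run the uniqueness argument of Lasry and Lions \cite{LL} with an error term.

\begin{proof}[Proof of Theorem \ref{t:conv}]
It\^o's formula for $U(t,X_t,m^*_t)$ and \eqref{ME} give, with $p_t=D_xU(t,X_t,m^*_t)$,
\[
J(\alpha;\mu^*,m^*_T)-\E\, U(0,\xi,m_0)=\av{L(X,\alpha,\mu^*)+\alpha\cdot p+H(X,p,\mu^*)}\ge c\|\alpha-b^*(X)\|^2 .
\]
This holds for every control, and the left side vanishes for $\alpha^*$. Since $b^*$ is Lipschitz in $x$, Gronwall's lemma gives $\|\alpha-\alpha^*\|\le C\|\alpha-b^*(X)\|$. Therefore
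\begin{equation}\label{chain}
\begin{aligned}
c\|\alpha-\alpha^*\|^2&\le J(\alpha;\mu^*,m^*_T)-J(\alpha^*;\mu^*,m^*_T)\\
&\le J(\alpha;\mu,m_T)-J(\alpha^*;\mu,m_T)\\
&\le J(\alpha;\ov\mu,m_T)-J(\alpha^*;\ov\mu,m_T)+C\|\bd_1(\ov\mu,\mu)\|\le C\|\bd_1(\ov\mu,\mu)\| .
\end{aligned}
\end{equation}
The second inequality is Assumption \ref{a:LL}, after conditioning on $\cG$. The third uses the bound on $D_\mu L$, and the last is the optimality of $\alpha$. Proposition \ref{p:nolag} now gives $\|\alpha-\alpha^*\|\to0$.

It follows that $\|\bd_1(\ov\mu,\mu^*)\|+\E\,\bd_1(m_T,m^*_T)\to0$. So $J(\cdot\,;\ov\mu,m_T)-J(\cdot\,;\mu^*,m_T^*)\to0$, uniformly over controls and initial points. The first display, with $\xi$ replaced by $x$, shows that the infimum of the second functional is $U(0,x,m_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:N}]
Let $\cG$ be the $\sigma$-field of the space on which the game is played. Adjoin an independent index $I$, uniform on $\{1,\dots,N\}$, and set $\Xi=(X^I,\alpha^I)$. Then $\mu_t=\cL(\Xi_t\,|\,\cG)$ is the empirical measure of all the players.

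An open-loop deviation of player $i$ does not change $(\ov\mu^i,m^i_T)$. So \eqref{foc} holds with $(\ov\mu^I,m_T^I)$ in place of $(\ov\mu,m_T)$. We have
\[
\E M_1(\ov\mu^I_t)=\E M_1(\ov\mu_t),\qquad\bd_1(\mu^I_t,\mu_t)\le\frac1N\big(|\Xi_t|+2M_1(\mu_t)\big).
\]
The identity shows that the moment bounds of Lemma \ref{l:slow} persist. The inequality then gives \eqref{slow} for $\ov\mu^I$. The proofs of Lemma \ref{l:regret} and Proposition \ref{p:nolag} use no other property of the equilibrium, so $\|\bd_1(\ov\mu^I,\mu)\|\to0$. Likewise $\E\,\bd_1(m_T^I,m_T)\to0$.

Now write \eqref{chain} for $\alpha^I$ and $\alpha^{*,I}$. Before applying Assumption \ref{a:LL}, replace $(\mu^*,m_T^*)$ by the corresponding empirical measures of the $(X^{*,i},\alpha^{*,i})$. These pairs are independent and identically distributed given $W^0$. By the law of large numbers and the bounds on $D_\mu L$ and $D_mG$, the replacement costs $o(1)$. Hence $\|\alpha^I-\alpha^{*,I}\|\to0$.
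\end{proof}

\section{Non-convergence via rotating equilibria}\label{sec:5}

It is enough to prove Theorems \ref{t:sharp} and \ref{t:D} for $d=2$, since further coordinates can be given a quadratic cost. We identify $\R^2$ with $\C$, and keep the dot for the real inner product. We take $G=0$ and $L=L(a,\mu)$, where from now on $\mu$ is the law of the action alone.

Call such an $L$ {\it elementary} if it is uniformly convex in $a$, and is the sum of a positive multiple of $|a|^2$ and a bounded term built from smooth functions with bounded derivatives by composition and integration against $\mu$. An elementary Lagrangian satisfies Assumption \ref{a:reg}. Indeed, the maximizer in the definition of $H$ has bounded derivatives of all positive orders by the implicit function theorem. The bounds on $H$ then follow from the envelope theorem.

\subsection{Reduction to a rotating solution}

\begin{lemma}\label{l:rotating}
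Let $L$ be elementary and satisfy Assumption \ref{a:LL} or Assumption \ref{a:D}. Suppose that $a(t)=a_*e^{i\omega t}$, with $a_*\ne0$ and $\omega>0$, satisfies
\begin{equation}\label{orbit}
D_aL\Big(a(t),\int\delta_{a(t-s)}\,\kappa(s)\,ds\Big)=0\qquad\text{for all }t\in\R .
\end{equation}
Then there is an elementary Lagrangian, satisfying the same monotonicity assumption, for which $\eps$-equilibria with history $\mu^-_s=\delta_{(0,a(s))}$ exist, are unique, and satisfy \eqref{fail} with $a_0\neq0$ and $c_0\neq0$.
\end{lemma}

\begin{proof}
We may assume that $D_aL(0,\delta_0)\ne0$. Otherwise, add to $L$ a function of $a$ which is small in $C^2$, is supported in $\{|a|<|a_*|/2\}$, and has nonzero gradient at $0$. This preserves all the hypotheses.

The best response $B(\mu)=\operatorname{argmin}L(\cdot,\mu)$ is bounded and $\bd_1$-Lipschitz. By Brouwer's theorem there is $a_0$ with $B(\delta_{a_0})=a_0$, and $a_0\ne0$. Then $U=(T-t)L(a_0,\delta_{a_0})$ solves \eqref{ME}, and $\alpha^*\equiv a_0$.

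The costs do not depend on the state, so a control is an $\eps$-equilibrium exactly when $\alpha_t=B(\ov\mu_t)$. Such a control is $\cG$-measurable, so $\mu_t=\delta_{\alpha_t}$. We obtain a Volterra equation with Lipschitz nonlinearity and integrable kernel, which has at most one solution. By \eqref{orbit}, that solution is $\alpha^\eps_t=a(t/\eps)$. Since $a(\cdot)$ has mean zero, the first limit in \eqref{fail} follows.

The value $U^\eps$ converges to $T\ell$, where $\ell$ is the mean of the running cost over one period. Let $c_0=\ell-L(a_0,\delta_{a_0})$. If $c_0=0$, add $\int f\,d\mu$ to $L$, where $f\in C_c^\infty$ is odd and $f(a_0)\ne0$. This changes $L(a_0,\delta_{a_0})$, but affects neither monotonicity, nor the equilibria, nor $\ell$.
\end{proof}

\subsection{Construction of the Lagrangian}
We need two extension lemmas, which are proved in Appendix \ref{app:B}.

\begin{lemma}\label{l:convex}
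Let $\rho,\omega,\eta$ be as in Proposition \ref{p:periodic}. There is a smooth, uniformly convex $\Lambda:\C\to\R$, equal to $|a|^2$ plus a constant outside a ball, whose rotations span a finite dimensional space. Its minimizer $a_*$ is nonzero, and $\rho_*(s)=\Lambda(a_*e^{-i\omega s})$ satisfies
\begin{equation}\label{strict2}
\int(\Delta_h\rho_*)\kappa\le-\frac\eta2(1-\cos\omega h)\qquad\text{for all }h.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:monotone}
Let $y,z:\R\to\R^n$ be smooth and $2\pi/\omega$-periodic, and suppose that for some $c>0$
\begin{equation}\label{curve}
\big(z(t)-z(u)\big)\cdot\big(y(t)-y(u)\big)\ge c\big(1-\cos\omega(t-u)\big)\qquad\text{for all }t,u.
\end{equation}
Let $O\supset z(\R)$ be open and convex, and let $K\subset\R^n$ be bounded. Then there is a smooth monotone map $F:\R^n\to\R^n$ with $F(y(t))=z(t)$ for all $t$, and $F(K)\subset O$.
\end{lemma}

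\begin{proof}[Proof of Theorem \ref{t:sharp}]
By Lemma \ref{l:rotating}, it suffices to find an elementary LL-monotone Lagrangian satisfying \eqref{orbit}.

\smallskip\noindent
\textbf{Case 1: $\kappa$ is not subharmonic.} Take $\Lambda$ and $a_*$ from Lemma \ref{l:convex}, and set $a(t)=a_*e^{i\omega t}$ and $\Lambda_t(a)=\Lambda(e^{-i\omega t}a)$. Then $\Lambda_t$ is minimized at $a(t)$, and $\Lambda_t(a(u))=\rho_*(t-u)$. The functions $\Lambda_t-\Lambda$ span a finite dimensional subspace of $C_c^\infty(\C)$. So we can write
\[
\Lambda_t=\Lambda+z(t)\cdot\phi,\qquad\phi\in C_c^\infty(\C;\R^n),
\]
with $z$ smooth and periodic. Let $y(t)=\int\phi(a(t-s))\kappa(s)\,ds$. For $h=t-u$,
\begin{align*}
\big(z(t)-z(u)\big)\cdot\big(y(t)-y(u)\big)&=\int\big[(\Lambda_t-\Lambda_u)(a(t-s))-(\Lambda_t-\Lambda_u)(a(u-s))\big]\kappa(s)\,ds\\
&=-\int(\Delta_h\rho_*)\kappa .
\end{align*}
Thus \eqref{strict2} gives \eqref{curve}.

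Fix $c_1>0$ with $D^2\Lambda\ge2c_1I$, and let $O$ be the set of $w\in\R^n$ such that $D^2(\Lambda+w\cdot\phi)>c_1I$ everywhere. This set is convex and contains $z(\R)$. It is open because $\phi$ has compact support. Apply Lemma \ref{l:monotone} with $K$ the convex hull of the range of $\phi$, and define
\[
L(a,\mu)=\Lambda(a)+\phi(a)\cdot F\Big(\int\phi\,d\mu\Big).
\]
This Lagrangian is elementary because $F(K)\subset O$, and LL-monotone because $F$ is monotone. For $\mu=\int\delta_{a(t-s)}\kappa(s)\,ds$ we have $L(\cdot,\mu)=\Lambda_t$, which proves \eqref{orbit}.

\smallskip\noindent
\textbf{Case 2: $\kappa$ is a lattice polygon.} Let $\omega=2\pi/P$. Since $\kappa'$ is constant on each period of $e^{-i\omega s}$, integration by parts gives $\hat\kappa(\omega)=\kappa(0+)/(i\omega)$. This number is purely imaginary and nonzero. Take $\phi\in C_c^\infty(\C;\C)$ with $\phi(a)=a$ for $|a|\le3$. Let $g$ be a mollification of $(|a|^2-4)_+$ at scale $1/4$, and set
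\[
L(a,\mu)=\frac12|a|^2+Mg(a)-\phi(a)\cdot\Big(\frac1{\hat\kappa(\omega)}\int\phi\,d\mu\Big).
\]
The function $g$ is convex, and $D^2g=2I$ wherever $D^2\phi\ne0$. So $L$ is elementary for large $M$. Multiplication by $1/\hat\kappa(\omega)$ is skew-symmetric, so Assumption \ref{a:LL} holds with equality. Finally, $g$ vanishes near the unit circle, and $a(t)=e^{i\omega t}$ has $\int a(t-s)\kappa(s)\,ds=\hat\kappa(\omega)a(t)$. This gives \eqref{orbit}.
\end{proof}

\section{The displacement monotone case}\label{sec:6}

\begin{proof}[Proof of Theorem \ref{t:D}]
We again verify the hypotheses of Lemma \ref{l:rotating}, now with a small frequency $\omega$. Constants below do not depend on $\omega$.

\smallskip\noindent
\textbf{Step 1: choice of the parameters.} Let $\tau=\int s\kappa(s)\,ds$, so that $\hat\kappa(\omega)=1-i\tau\omega+o(\omega)$. For each $s$,
\[
z_\omega(s):=\frac1\omega\Big(\frac{e^{-i\omega s}}{\hat\kappa(\omega)}-1\Big)\to i(\tau-s)\qquad\text{as }\omega\to0 .
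\]
Let $f\in C_c^\infty(\C)$ have a unique maximum, located at $i\tau$. Set $\beta(z)=-f(z)\operatorname{Re}z$, and scale $f$ so that $|D^2\beta|\le1/16$. Viewing gradients as complex numbers, define
\[
Z_\omega=\nabla\beta(z_\omega(0))-\int\nabla\beta(z_\omega(s))\kappa(s)\,ds,\qquad q=\frac1{\hat\kappa(\omega)}+\omega Z_\omega .
\]
On the imaginary axis, $\operatorname{Re}\nabla\beta=-f$. So $Z_\omega\to Z_0$, where
\[
\operatorname{Re}Z_0=\int\big(f(i(\tau-s))-f(i\tau)\big)\kappa(s)\,ds<0 .
\]
Hence $|q|=1+\omega\operatorname{Re}Z_0+o(\omega)$, and for small $\omega$,
\begin{equation}\label{q}
\tfrac12\le|q|\le1-c\,\omega .
\end{equation}

\smallskip\noindent
\textbf{Step 2: the Lagrangian and its rotating solution.} Let $\zeta:\C\to[0,1]$ be smooth, supported in $\{1/2<|y|<2\}$ and equal to $1$ on the unit circle. With $y^\dagger$ the complex conjugate of $y$, set
\[
b(z,y)=\omega^2\zeta(y)\,\beta\big(y^\dagger z/\omega\big),\qquad\text{so that}\qquad D_zb=\omega\,\zeta(y)\,y\,\nabla\beta\big(y^\dagger z/\omega\big).
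\]
On the support of $b$ we have $|z|\le C\omega$. Therefore
\begin{equation}\label{b}
|D_{zz}b|\le\tfrac14,\qquad|D_zb|+|D_yD_zb|\le C\omega .
\end{equation}
Let $\psi:\C\to\C$ be smooth, bounded and $1$-Lipschitz, with bounded derivatives, and equal to the identity on $\{|y|\le4\}$. Put $\chi(a)=\omega^{-2}\psi(\omega^2a)$, so that $|D\chi|\le1$ and $|D^2\chi|\le C\omega^2$. Writing $y=\int\chi\,d\mu$, define
\[
L(a,\mu)=\frac12|a|^2+b(a-y,y)-\chi(a)\cdot\Big(q\,\psi(y)+\int D_zb(a'-y,y)\,\mu(da')\Big).
\]
For small $\omega$ we have $D_{aa}L\ge I/2$, so $L$ is elementary.

Take $a(t)=e^{i\omega t}/\hat\kappa(\omega)$ and $\mu=\int\delta_{a(t-s)}\kappa(s)\,ds$. Then $y=e^{i\omega t}$ and $y^\dagger(a(t-s)-y)/\omega=z_\omega(s)$. Thus
\[
D_aL(a(t),\mu)=y\Big(\frac1{\hat\kappa(\omega)}+\omega Z_\omega-q\Big)=0,
\]
which is \eqref{orbit}.

\smallskip\noindent
\textbf{Step 3: monotonicity.} Let $\alpha$ and $v$ be square integrable random vectors. It is enough to prove that
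\[
S:=\frac d{dr}\Big|_{r=0}\E\big[v\cdot D_aL\big(\alpha+rv,\cL(\alpha+rv)\big)\big]\ge c'\,\E|v|^2
\]
for some $c'>0$ independent of $\alpha$ and $v$. Let $w=D\chi(\alpha)v$ and $w_0=\E w$, so that $w_0$ is the variation of $y$. The variation of $D_zb(\alpha-y,y)$ is
\[
V=D_{zz}b\,(v-w_0)+D_yD_zb\,w_0 .
\]
On the event $\{V\ne0\}$ we have $|\alpha|\le3$, and so $v=w$. The term containing $D^2\chi$ is bounded by $C\omega^2\E|v|^2$. We obtain
\[
S\ge\E|v|^2+\E\big[(w-w_0)\cdot V\big]-w_0\cdot\big(q\,D\psi(y)w_0\big)-C\omega^2\E|v|^2 .
\]
By \eqref{b} and Young's inequality, $\E[(w-w_0)\cdot V]\ge-\frac12\E|w-w_0|^2-C\omega^2|w_0|^2$. Moreover $\E|w-w_0|^2+|w_0|^2=\E|w|^2\le\E|v|^2$. Together with \eqref{q}, this gives
\[
S\ge\big(1-|q|-C\omega^2\big)\E|v|^2\ge\big(c\,\omega-C\omega^2\big)\E|v|^2 .
\]
So Assumption \ref{a:D} holds for small $\omega$.
\end{proof}

\appendix

\section{Existence of lagged equilibria}\label{app:A}

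\begin{proposition}\label{p:exist}
Let Assumption \ref{a:reg} hold and let $\sigma_0=0$. For every kernel, history and $\eps>0$, there is an $\eps$-equilibrium with deterministic $\mu$.
\end{proposition}

\begin{proof}
For $K>0$, let $\mathcal K$ be the set of pairs $\big((\ov\mu_t)_{t\in[0,T]},m\big)$ with second moments at most $K$ and
\[
\bd_1(\ov\mu_t,\ov\mu_{t'})\le\sqrt K\,\big\|\kappa\big(\cdot+(t-t')/\eps\big)-\kappa\big\|_{L^1(\R)} .
\]
This set is convex, and compact for uniform convergence in $\bd_1$.

Given such a pair, consider $-\partial_tu-\Delta u+H(x,Du,\ov\mu_t)=0$ with $u(T)=G(\cdot,m)$. It has a classical solution with $Du$ and $D^2u$ bounded uniformly over $\mathcal K$, by the following standard estimates. The maximum principle for the differentiated equation bounds $Du$, because $|D_xH|\le C(1+|p|)$. The drift of that equation is then the Lipschitz field $D_pH(x,0,\ov\mu_t)$ plus a bounded field. The evolution operator with the Lipschitz drift preserves $W^{1,\infty}$, and maps $L^\infty$ to $W^{1,\infty}$ with norm $Cr^{-1/2}$ over a time $r$. Duhamel's formula and the singular Gronwall lemma bound $D^2u$.

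By verification, the feedback $-D_pH(x,Du,\ov\mu_t)$ gives an optimal control $\alpha$. As in the proof of Theorem \ref{t:conv}, every control $\alpha'$ satisfies
\begin{equation}\label{coercive}
J(\alpha';\ov\mu,m)-J(\alpha;\ov\mu,m)\ge c\|\alpha'-\alpha\|^2 .
\end{equation}
Let $\mu_t=\cL(X_t,\alpha_t)$. By \eqref{sublinear} and Gronwall's lemma, $M_2(\mu_t)\le C(1+\sqrt K)$. Fix $K$ larger than this bound and than the second moments of the history. Then the average \eqref{lag} of $\mu$, together with $\cL(X_T)$, is again an element of $\mathcal K$.

This self-map of $\mathcal K$ is continuous. Indeed, $J$ is $\bd_1$-Lipschitz in $(\ov\mu,m)$ uniformly in the control, so \eqref{coercive} makes $\alpha$ continuous in $\|\cdot\|$. Convolution with an $L^1$ kernel turns bounded convergence in measure into uniform convergence. Schauder's theorem gives a fixed point, which is an $\eps$-equilibrium.
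\end{proof}

\section{Proof of Lemmas \ref{l:convex} and \ref{l:monotone}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{l:convex}]
Let $\varrho(\theta)=\rho(-\theta/\omega)$. The quotient
\[
Q(\theta,u)=\frac{\varrho(u)-\varrho(\theta)-\varrho'(\theta)\sin(u-\theta)}{1-\cos(u-\theta)}
\]
extends continuously to the two-dimensional torus. By \eqref{strict} and $\varrho(0)=\varrho'(0)=0$, we have $Q(0,\cdot)\ge\eta$. So there is a smooth periodic $g\ge0$ with $g(0)=0$ and $Q(\theta,u)+g(\theta)\ge\eta/2$ everywhere. Set
\begin{align*}
T_\theta(a)&=\varrho(\theta)+\big((g(\theta)+i\varrho'(\theta))e^{i\theta}\big)\cdot(a-e^{i\theta})+\frac\eta8|a-e^{i\theta}|^2,\\
\Lambda^0(a)&=\max\Big\{\max_\theta T_\theta(a),\ |a|^2-2\Big\}.
\end{align*}
The function $\Lambda^0-\frac\eta8|a|^2$ is convex, and $\Lambda^0=|a|^2-2$ outside a ball. On the unit circle,
\[
\varrho(u)-T_\theta(e^{iu})=\Big(Q(\theta,u)+g(\theta)-\frac\eta4\Big)\big(1-\cos(u-\theta)\big)\ge\frac\eta4\big(1-\cos(u-\theta)\big).
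\]
So at $a=e^{iu}$ the maximum over $\theta$ is attained only at $\theta=u$, is nondegenerate, and exceeds $|a|^2-2$. By the implicit function theorem, $\Lambda^0$ is smooth near the circle. It satisfies $\Lambda^0(e^{iu})=\varrho(u)$ and $\nabla\Lambda^0(1)=\nabla T_0(1)=0$.

Mollify $\Lambda^0$ with a radial kernel, and then average its rotations against a Fej\'er kernel. The result $\Lambda$ is smooth, has $D^2\Lambda\ge\frac\eta4I$, and equals $|a|^2$ plus a constant outside a ball. It has finitely many angular Fourier modes, so its rotations span a finite dimensional space. We can make $\Lambda$ as close as we wish to $\Lambda^0$ in $C^2$ near the circle. Then $a_*$ is close to $1$, and $\rho_*$ is close to $\rho$ in $C^2$. Every $2\pi/\omega$-periodic $f$ satisfies $|\Delta_hf|\le C_\omega\|f''\|_\infty(1-\cos\omega h)$. Taking $f=\rho_*-\rho$, we deduce \eqref{strict2} from \eqref{strict}.
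\end{proof}

The last proof uses the theorem of Debrunner and Flor \cite{DF} in the following form. Let $O_1\subset\R^n$ be compact and convex, and let $\mathcal M\subset\R^n\times O_1$ be a monotone set. Then for each $x\in\R^n$ there is $w\in O_1$ such that $\mathcal M\cup\{(x,w)\}$ is monotone. By Zorn's lemma, every monotone map from a subset of $\R^n$ to $O_1$ therefore extends to a monotone map $\R^n\to O_1$.

\begin{proof}[Proof of Lemma \ref{l:monotone}]
By \eqref{curve}, $y$ parametrizes an embedded closed curve and $z'\cdot y'>0$. For $x$ near the curve, let $t(x)$ be the parameter of the nearest point, and set
\[
F_1(x)=z(t(x))+M\big(x-y(t(x))\big).
\]
At a point of the curve, split a vector $v$ into tangential and normal parts. Then
\[
v\cdot DF_1v\ge c|v^\parallel|^2-C|v^\parallel||v^\perp|+M|v^\perp|^2,
\]
which is positive definite for large $M$. Hence $F_1$ is strongly monotone on a sufficiently thin closed tube $\mathcal T$ around the curve. For nearby pairs of points this follows from the bound on $DF_1$. For the other pairs it follows from \eqref{curve} and continuity.

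Choose a compact convex $O_1\subset O$ containing $z(\R)$ in its interior. After shrinking $\mathcal T$, we can fix $\delta>0$ such that $F_1-\delta\,{\rm Id}$ is monotone on $\mathcal T$ with values in $O_1$, and $O_1+\delta K\subset O$. Extend this map to a monotone $F_2:\R^n\to O_1$. A monotone map is continuous almost everywhere, so we can form its mollifications $F_2^r$. They are smooth and monotone, take values in $O_1$, and converge to $F_2$ locally uniformly in the interior of $\mathcal T$.

Let $\zeta$ be a cutoff with values in $[0,1]$, supported in the interior of $\mathcal T$ and equal to $1$ on the curve. Set
\[
F=\delta\,{\rm Id}+\zeta F_2+(1-\zeta)F_2^r .
\]
This map is smooth, with $F(y(t))=z(t)$ and $F(K)\subset O_1+\delta K\subset O$. Finally,
\[
v\cdot DF\,v\ge\big(\delta-|\nabla\zeta|\,|F_2-F_2^r|\big)|v|^2\ge0
\]
for small $r$, so $F$ is monotone.
\end{proof}

\end{document}
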